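# Inference about Partially Observable Action Models: Nearly Matching Exponents under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound, from above and below, the time needed to answer queries about a deterministic action model from a partially observed trace. The domain has $n$ fluents and $m$ actions, and effects have conditions of at most $k$ literals, with $k$ fixed. Observations are conjunctions of literals, and all actions in the trace succeed.

If $h$ fluents are ever hidden, at most $d$ at a time, our algorithm uses polynomial space and, up to polynomial factors, time
$$\left(2^{h-d}\,3^{d}\right)^{(1+o(1))\,m\binom nk}.$$
This holds for all traces when $k\ge2$, and for traces of length $2^{o(n)}$ when $k=1$. For $h=n$ and $d=o(n)$, it divides the exponent in the bound of Shahaf, Chang and Amir by $2^{k+1}$.

Under the Strong Exponential Time Hypothesis (SETH), little more is possible. For every fixed $m\ge3$ and $\varepsilon>0$, time $2^{(1-\varepsilon)(m-2)n\binom nk}$ does not suffice, even if only one fluent is hidden at a time. A second lower bound shows that, for fixed $2\le d\le h$, our exponent is optimal up to a factor that tends to 1 as $m$ and $h$ grow.

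## 1 Introduction

An agent that sees only part of its world can usually explain its experience by many action models. To use that experience, it must find such a model or decide what all of them imply.

The DAG-SLAF algorithm (Shahaf, Chang, & Amir 2006) builds a circuit that describes all consistent models. For fixed condition length $k$, this takes polynomial time. Queries are then answered by backtracking over the leaves of the circuit, in time exponential in their number. There are about $2^{k+1}mn\binom nk$ leaves, one for each action, effect and condition. We ask how far this exponent can be lowered, by any algorithm and with any representation.

Logarithms are to base 2. Put
$$C=\binom nk,\qquad \kappa=h+d\log\tfrac32,$$
so that $2^\kappa=2^{h-d}3^d$. The table gives exponents of the running time, omitting factors $1\pm o(1)$. Our upper bounds need $k\ge2$ or trace length $2^{o(n)}$. The lower bounds assume SETH and hold for every fixed $k\ge1$.

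| Traces | Backtracking on the DAG | Our algorithm | Lower bound |
|---|---|---|---|
| $d=1$, $h=n$, fixed $m\ge3$ | $2^{k+1}mnC$ | $mnC$ | $(m-2)nC$ |
| fixed $2\le d\le h$ and $m\ge6$ | $2^{k+1}mnC$ | $m\kappa C$ | $(m-5)(\kappa-3)C$ |

Our algorithm (Section 3) branches on hidden fluent values, and the work lies in counting the branches. We show that the $2^k$ ways to negate literals in a condition contribute nothing to the leading term. The choice between adding and deleting a fluent contributes only if the fluent is hidden just after the condition is first exercised.

Our lower bounds (Section 4) store a satisfiability instance in almost all of the remaining freedom. With full observation, inference is polynomial. One hidden fluent per step already forces nearly the same exponent as any $o(n)$ hidden fluents per step. This holds even if every fluent is observed at least every second step.

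**Related Work** The learning problem is due to Amir (2005) and is developed further by Amir and Chang (2008). Like Shahaf, Chang and Amir, they bound the cost of updating a belief formula and leave queries to general satisfiability procedures.

Hardness results are known for related consistency problems on automata (Gold 1978), Boolean functions with missing data (Boros, Ibaraki, & Makino 1996) and Boolean networks (Akutsu, Tamura, & Horimoto 2009). Work on safe learning bounds the number of samples needed with conditional effects (Mordoch et al. 2024) or partial observations (Le, Juba, & Stern 2024). We know of no earlier result that determines the exponent of the present problem.

Several of our tools have precedents. Lemma 3.2 adapts the elimination argument of Valiant (1984). Recording only the steps that eliminate many candidates follows the fingerprint method of Kleitman and Winston (1982). Encoding bits by groups of ternary variables is standard in SETH reductions (Lokshtanov, Marx, & Saurabh 2011).

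The closest counting result is that there are $2^{(1+o(1))C}$ $k$-DNF functions for fixed $k\ge2$. Bollobás, Brightwell and Leader (2003) conjectured this, and Balogh et al. (2023) proved it, building on Dong, Mani and Zhao (2022). We need their work only for exponentially long traces.

## 2 An Inference Problem

We use the rule semantics of Shahaf, Chang and Amir. Let $P$ be a set of $n$ fluents and $A$ a set of $m$ actions. A *state* is a truth assignment to $P$. A *term* is a conjunction of exactly $k$ literals on distinct fluents, so there are $K=2^kC$ terms. Asymptotic notation refers to $n\to\infty$, and constants may depend on $k$.

**Definition 2.1 (Models)** *A **rule** $a^F_G$ consists of an action $a$, a literal $F$ (the effect) and a term $G$ (the condition). It **fires** when $a$ is executed in a state satisfying $G$. A **model** is a set $R$ of rules. An action is **possible** under $R$ if the rules of $R$ that fire have no contradictory effects. These effects then become true, and all other fluents keep their values.*

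A shorter condition abbreviates all of its extensions to $k$ literals. The *base* axioms of DAG-SLAF forbid a model to contain both $a^F_G$ and $a^{\neg F}_G$. Such a pair never fires in a successful execution and can be deleted, so we omit these axioms.

**Definition 2.2 (Traces)** *A **trace** of length $t$ is a sequence $o_0,a_1,o_1,\dots,a_t,o_t$ of actions $a_i$ and conjunctions of literals $o_i$. A fluent is **hidden** at time $i$ if it does not occur in $o_i$. For $1\le d\le h\le n$, an **$(h,d)$-trace** hides at most $d$ fluents at each time and at most $h$ fluents altogether.*

**Definition 2.3 (Histories)** *A model **produces** $s_0,\dots,s_j$ if, for $1\le i\le j$, action $a_i$ is possible in $s_{i-1}$ and leads to $s_i$. The sequence is a **history** of length $j$ if some model produces it and $s_i\models o_i$ for all $i\le j$.*

The *belief state* consists of the pairs $\langle s_t,R\rangle$ such that $R$ produces a history of length $t$ ending in $s_t$. We call such an $R$ *consistent*. A trace is *realizable* if it has a consistent model.

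A *query* gives a formula $\psi$ over $P$ and sets $R^+,R^-$ of rules. It asks for a pair $\langle s,R\rangle$ in the belief state with $s\models\psi$, $R^+\subseteq R$ and $R\cap R^-=\emptyset$, or for a report that none exists. This covers finding a model and deciding whether a clause over fluents and rules is entailed.

EXAMPLE An agent presses button $a$ on a panel of lamps, for the first time while the lamps satisfy $G$. If it then sees lamp $f$ lit, the rule $a_G^{\neg f}$ is refuted. Two possibilities remain: $a^f_G$ is present or absent. If the lamp is covered, three remain: the model has $a^f_G$, or $a^{\neg f}_G$, or neither. These are the 2 and the 3 in our bound.

## 3 Search over Histories

We call a rule *live* after $s_0,\dots,s_j$ if its effect holds in $s_i$ whenever it fires at a step $i\le j$. Otherwise it is *dead*. Liveness depends only on the states and actions.

> PROCEDURE HISTORY-SEARCH$(s_0,\dots,s_j)$
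>
> 1. $L:=$ the rules that are live after $s_0,\dots,s_j$
> 2. **if** $L$ does not produce $s_0,\dots,s_j$ **then return**
> 3. **if** $j<t$ **then** call HISTORY-SEARCH$(s_0,\dots,s_j,s)$ for each $s\models o_{j+1}$
> 4. **else if** $s_t\models\psi$, $R^+\subseteq L\setminus R^-$, and $L\setminus R^-$ produces $s_0,\dots,s_t$ **then** output $\langle s_t,L\setminus R^-\rangle$ and halt

Figure 1: The procedure is called once for each $s_0\models o_0$.

**Theorem 3.1** *Fix $k\ge1$, and suppose that $k\ge2$ or $t=2^{o(n)}$. An $(h,d)$-trace has at most $2^{(1+o(1))m\kappa C}$ histories of each length. HISTORY-SEARCH answers any query in polynomial space, and in time $2^{(1+o(1))m\kappa C}$ times a polynomial in $n$, $m$, $t$ and the query size. The $o(1)$ is uniform in $m,h,d$.*

### 3.1 Correctness of the Algorithm

**Lemma 3.2** *A model $R$ produces $s_0,\dots,s_j$ if and only if (i) all its rules are live, and (ii) every literal that changes from false to true is the effect of a rule of $R$ firing at that step.*

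PROOF Necessity is immediate. Conversely, (i) says that all effects that fire at step $i$ hold in $s_i$, so they are not contradictory. By (ii), no other fluent changes. ■

Condition (ii) is preserved when rules are added. Line 2 therefore passes exactly the histories. Likewise, line 4 succeeds exactly when some model producing the history answers the query. For a fully observed trace there is only one branch.

In general, the search tries at most $2^d$ successors of each history, at polynomial cost each. Since $d=o(m\kappa C)$, it remains only to count histories. A prefix of an $(h,d)$-trace is again one, so we consider length $t$.

### 3.2 Terms That Arrive in Small Batches

INTUITION: There are $2^kC$ terms, but only about $C$ of them can be met a few at a time.

Call disjoint sets of terms $T_1,\dots,T_p$ a *$J$-sequence* if each has size at most $J$ and, for each $i$, some state $u_i$ satisfies every term of $T_i$ and no term of any later set. Let $M(J)$ be the largest total size of a $J$-sequence.

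**Lemma 3.3** *If $1\le J=o(n)$, then $M(J)\le\big(1+O(\sqrt{J/n})\big)C$.*

PROOF Take a $J$-sequence of total size $M$. Choose a uniformly random set $U$ of $r=\lfloor\sqrt{n/J}\rfloor$ fluents. Call $G\in T_i$ *isolated* if it is the only term of $T_i$ whose fluents all lie in $U$.

The fluents of $G$ lie in $U$ with probability $\binom rk/C$. Any other term of $T_i$ is true in the same state as $G$, so it uses a fluent outside $G$. Given that $U$ contains the fluents of $G$, it contains that fluent with probability at most $r/n$. The expected number of isolated terms is thus at least
$$M\,\frac{\binom rk}{C}\Big(1-\frac{Jr}{n}\Big).$$

Isolated terms belong to different sets $T_i$. Evaluating them at the corresponding states $u_i$ gives a triangular matrix with ones on the diagonal. They are therefore linearly independent as real multilinear polynomials of degree at most $k$ in the variables $U$. So there are at most $\sum_{j\le k}\binom rj=(1+O(1/r))\binom rk$ of them. Comparing the two estimates proves the lemma. ■

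A term is *new* at step $i$ if it holds in $s_{i-1}$ and in no state from which $a_i$ was executed earlier. Fix an action, and consider its steps that have at most $J$ new terms. Their sets of new terms form a $J$-sequence. Hence:

$$\text{for each action, these steps have at most } M(J) \text{ new terms in total.}\tag{1}$$

In both cases of Theorem 3.1, we describe a randomized generator that outputs each history with probability at least some $p_0$. There are then at most $1/p_0$ histories.

### 3.3 Traces of Length $2^{o(n)}$

Put $\lambda=\log(t+2)$, $J=\lceil n^{1/3}\lambda^{2/3}\rceil$ and $M=M(J)$. Fix a history and a model $R$ that produces it.

Suppose that $a_i=a$ and $f$ is hidden at time $i$. Let $E_{i,f}$ be the set of terms $G$ true in $s_{i-1}$ for which $a^f_G$ or $a^{\neg f}_G$ is live after $s_0,\dots,s_{i-1}$. This set is determined by the earlier states. We specify the value of $f$ in $s_i$ in one of two ways.

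**Case 1: $|E_{i,f}|>J$.** One of $f,\neg f$ is the effect of more than $J/2$ live rules that fire. Predict that literal, preferring $f$ if both qualify. If the prediction is wrong, call $i$ an *exception* for $(a,f)$. An exception kills more than $J/2$ of the $2K$ rules for $(a,f)$. So this pair has at most $4K/J$ exceptions.

**Case 2: $|E_{i,f}|\le J$.** For each $G\in E_{i,f}$ not yet examined for $(a,f)$, *examine* it by asking which of $a^f_G,a^{\neg f}_G$ belongs to $R$. All rules of $R$ are live. The answers so far thus identify every rule of $R$ for $f$ that fires, and so determine the value of $f$.

Both rules cannot belong to $R$, because $a$ is possible. An examination therefore has three possible answers. If $G$ is not new, one of the two rules is already dead, and only two answers are possible.

The sets of terms examined for $(a,f)$ at successive steps form a $J$-sequence. Indeed, a term examined after step $i$ already had a live rule at step $i$. Had it been true in $s_{i-1}$, it would have been examined by then. So there are at most $mhM$ examinations in all.

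Every term that is new at step $i$ belongs to $E_{i,f}$. Three-answer examinations therefore occur only at steps with at most $J$ new terms. At such a step, each term is examined for at most $d$ fluents. By (1), at most $mdM$ examinations have three answers.

The generator chooses $s_0\models o_0$ uniformly. For each action and each ever-hidden fluent, it chooses uniformly a set of at most $4K/J$ steps as the exceptions. It then builds the states in order, copying observed values from the trace and answering examinations uniformly. It outputs our history with probability at least
$$2^{-d}\,(t+1)^{-4mhK/J}\;2^{-mhM}\,(2/3)^{mdM}.$$
By Lemma 3.3, the logarithm of the number of histories is at most
$$d+4mhK\lambda/J+m\kappa M=\Big(1+O\big((\lambda/n)^{1/3}\big)\Big)m\kappa C.$$

### 3.4 Traces of Any Length

A set of terms is *irredundant* if each member is true in some state where all the others are false. Equivalently, deleting any term changes the function defined by their disjunction. Such formulas are also called minimal. Let $\mathcal I$ be the family of irredundant sets. We use one published result.

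**Theorem 3.4 (Balogh et al. 2023)** *For fixed $k\ge2$, $|\mathcal I|=2^{(1+o(1))C}$.*

Fix a history and an inclusion-minimal model $R$ producing it. Let $D_{a,f}$ be the set of conditions of its rules with action $a$ and effect $f$ or $\neg f$. By minimality and Lemma 3.2, each rule is at some step the only firing rule of $R$ with its effect. No rule of $R$ with the opposite effect fires there. Hence $D_{a,f}\in\mathcal I$.

Let $J=\lceil\sqrt n\rceil$ and $M=M(J)$. The generator chooses $s_0\models o_0$ uniformly. At a step with action $a$, it goes through the new terms $G$ and the ever-hidden fluents $f$, deciding whether $G\in D_{a,f}$.

Let $p$ be the probability that a uniform member of $\mathcal I$ contains $G$, conditioned on the membership decisions already made for $(a,f)$. Deleting $G$ preserves both irredundancy and those decisions, so $p\le\frac12$. The generator acts as follows.

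- If $f$ is observed after the step, it includes $G$ with probability $p$, with the observed literal as effect.
- If $f$ is hidden and there are more than $J$ new terms, it includes $G$ with probability $p$. One fair coin chooses the effect for all terms included for $f$ at this step.
- Otherwise it omits $G$, includes it with effect $f$, or includes it with effect $\neg f$, with probabilities $\frac{1-p}{1+p}$, $\frac p{1+p}$ and $\frac p{1+p}$.

Every term true in the current state has now been decided, which determines the next state. The rules of $R$ for $f$ that fire at one step share their effect, so the generator can make every choice in agreement with $R$.

Along these choices, the factors $p$ and $1-p$ for one pair $(a,f)$ multiply to at least $1/|\mathcal I|$, by the chain rule. Each action has at most $K/J$ steps with more than $J$ new terms, so at most $mdK/J$ fair coins are tossed. By (1), there are at most $mdM$ factors $1/(1+p)$, each at least $2/3$. Our history is thus output with probability at least
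$$2^{-d}\,|\mathcal I|^{-mh}\,2^{-mdK/J}\,(2/3)^{mdM}\ \ge\ 2^{-(1+o(1))m\kappa C}.$$
This completes the proof of Theorem 3.1. ■

## 4 Lower Bounds

Both constructions have *table actions*, whose optional rules store a truth assignment, and a few *control actions*. The learner has no prior knowledge, so the trace itself must force every consistent model to check the assignment faithfully.

Let $\ell=\lceil\log n\rceil+1$, with $n$ sufficiently large. We reserve *selector* fluents $z_0,\dots,z_{\ell-1}$. Each other fluent $g$ receives a distinct *code* $c_g$, an assignment to the selectors in which $z_0$ is false. The *masking rules* for $g$ make $g$ true if some selector differs from $c_g$. Each has a one-literal condition. We identify a set of $k$ fluents with their conjunction.

### 4.1 One Hidden Fluent per Step

**Theorem 4.1** *Fix $k\ge1$. Let $m\ge3$ and*
$$N_1=(m-2)(n-\ell)\binom{n-\ell-1}{k}.$$
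*From a CNF formula $\Phi$ with fewer than $N_1$ variables, one can construct in polynomial time a realizable $(n,1)$-trace and a fluent that is entailed at its end if and only if $\Phi$ is unsatisfiable. No fluent is hidden at two consecutive times.*

INTUITION: The hidden bit records whether the current clause is already satisfied. It enters a table action through a condition and leaves through an effect.

**Table actions.** Let $V$ consist of the $n-\ell$ non-selector fluents. Each of the $m-2$ table actions $a$ makes all selectors false and has the masking rules for all of $V$. It may also have the rule $a^f_G$, for any $f\in V$ and any $k$-set $G\subseteq V\setminus\{f\}$. Table actions are always possible, since they only add fluents of $V$ and only delete selectors.

Call $\pi=(a,f,G)$ a *probe*, and let $x_\pi\in\{0,1\}$ indicate whether its rule is present. There are $N_1$ probes. In the state $s_\pi$, the selectors equal $c_f$ and the true fluents of $V$ are exactly $G$. Obtain $s^1_\pi$ from $s_\pi$ by making $z_0$ true. Obtain $s^0_\pi$ from $s_\pi$ by making one fixed fluent of $G$ false.

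From any of these three states, $a$ makes the selectors false and $V\setminus\{f\}$ true. The resulting value of $f$ is
$$x_\pi\ \text{ from }s_\pi,\qquad 1\ \text{ from }s_\pi^1,\qquad 0\ \text{ from }s_\pi^0.\tag{2}$$

**Control actions.** Write a state as $(v_1,\dots,v_n)$. The action *zero* maps it to $(0,v_1,\dots,v_{n-1})$, and *twist* maps it to $(1-v_n,v_1,\dots,v_{n-1})$. Both need only conditions of at most one literal. An *edge* is an ordered pair of states that differ in exactly one fluent.

**Lemma 4.2** *For any edges $(u,v)$ and $(u',v')$, one can efficiently find a word of fewer than $4n$ control actions taking $u$ to $u'$ and $v$ to $v'$. All intermediate pairs are edges, and the differing fluent changes at every step.*

PROOF View the bits as tokens moving around a cycle. At each step, one token passes from position $n$ to position 1 and is either erased to 0 or negated.

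Always negate the token on which $u$ and $v$ differ. Its position and its value in the first state then cycle through all $2n$ combinations. Choose a word length in $[2n,4n)$ that gives the required combination.

Every other token passes at least twice. To make it 0, erase it on its last pass. To make it 1, erase it on the preceding pass and negate it on the last. These choices concern different steps for different tokens. ■

In particular, control actions lead from any state to any other.

**The trace.** Assign distinct probes to the variables of $\Phi$, and keep one more probe $e$. Let $\Phi'$ result from adding $x_e=1$ to every clause. Consider a clause
$$(x_{\pi_1}=b_1)\vee\dots\vee(x_{\pi_q}=b_q)$$
of $\Phi'$. Its *block* in the trace follows an edge, whose two states we call *open* and *closed*.

The block starts in the fully observed state $s_{\pi_1}$ and executes the actions of the probes in order. After the action of $\pi_j=(a,f,G)$, the selectors are false and $V\setminus\{f\}$ is true. The state is open if $f\ne b_j$ and closed if $f=b_j$. For $j<q$, a word from Lemma 4.2 then takes this edge to $(s_{\pi_{j+1}},s_{\pi_{j+1}}^{b_{j+1}})$.

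Each observation lists the $n-1$ literals shared by the open and closed states. The exception is the last observation of the block, which gives the whole closed state.

The trace has three parts, joined by fully observed control actions.

1. For each word used in a block, go to its open starting state and execute the word, observing everything.
2. Execute all blocks.
3. Go to $s_e$ and execute the action of $e$. Hide only its effect fluent $f_e$, which is the fluent queried.

At most one fluent is hidden at a time. It changes at control steps by Lemma 4.2. It changes at table steps because $f\notin G\cup\{z_0\}$.

**Correctness.** Suppose that $x$ satisfies $\Phi'$, and take the model with the optional rules given by $x$. By (2), a block is in its closed state exactly when one of the literals tested so far is true. So this model is consistent, and it ends with $f_e=x_e$. Taking $x_e=1$ shows that the trace is realizable. If $\Phi$ is satisfiable, we can take $x_e=0$, so $f_e$ is not entailed.

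Conversely, let $R$ be any consistent model. For $\pi=(a,f,G)$, define $x_\pi$ as the value of $f$ after executing $a$ in $s_\pi$ under $R$, or as 0 if this is impossible.

Suppose that $x$ falsifies a clause. By induction, $R$ stays in the open state throughout that block. For control steps, this follows from part 1 and determinism. At a table step, $f$ receives $x_{\pi_j}\ne b_j$, and the observation fixes all other fluents. This contradicts the last observation of the block.

Hence $x$ satisfies $\Phi'$. If $\Phi$ is unsatisfiable, then $x_e=1$, so $f_e$ is entailed. ■

### 4.2 Several Hidden Fluents per Step

We now use all three possibilities in the example of Section 2.

**Theorem 4.3** *Fix $k,q,\beta\ge1$. Let $m\ge6$, $2\le d\le h\le n-\ell$, and*
$$N_2=(m-5)(h-d+1)\binom{n-\ell-2}{k},\qquad N_3=(m-5)(d-2)\binom{n-\ell-d+1}{k}.$$
*From a $q$-CNF formula $\Phi$ with fewer than $N_2+\lfloor N_3/\beta\rfloor\lfloor\beta\log3\rfloor$ variables, one can construct in polynomial time a realizable $(h,d)$-trace and a fluent that is entailed at its end if and only if $\Phi$ is unsatisfiable.*

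PROOF Besides the selectors, reserve a flag $w$. Let $V$ consist of the other $n-\ell-1$ fluents. Choose disjoint $B,Y\subseteq V$ with $|B|=h-d+1$ and $|Y|=d-2$.

**Table actions.** Each of the $m-5$ table actions $a$ has the masking rules for $B$ and two kinds of optional entries. A probe is now a triple $(a,s,f)$, where $s$ assigns all fluents except $w$. Its outcome is the value of $f$ after executing $a$ in $s$.

- *Binary entries.* For $f\in B$ and a $k$-set $G\subseteq V\setminus\{f\}$, the rule $a^f_G$ may be present. Its probe has selectors $c_f$ and exactly $G$ true in $V$. The outcome indicates whether the rule is present.
- *Ternary entries.* For $f\in Y$ and a $k$-set $G\subseteq V\setminus Y$, at most one of $a^f_G,a^{\neg f}_G$ is present. There are two probes, with exactly $G$ and exactly $G\cup\{f\}$ true in $V$. In both, $z_0$ is the only true selector. The outcomes are $(1,1)$ for effect $f$, $(0,0)$ for effect $\neg f$, and $(0,1)$ for no rule.

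There are $N_2$ binary and $N_3$ ternary entries. In a probe state, at most one $k$-subset of $V\setminus Y$ is true. Only fluents of $Y$ have delete rules, so the action is possible. It leaves $w$ unchanged, and the optional rules influence only $Y\cup\{f\}$.

**Encoding the formula.** Keep one binary probe $e$ aside, and let each other binary probe represent a variable. Form groups of $\beta$ ternary entries. Fix a map
$$\{0,1\}^{2\beta}\to\{0,1\}^{\lfloor\beta\log3\rfloor}$$
that is already onto when restricted to the $3^\beta$ attainable outcome strings. Through this map, each group represents $\lfloor\beta\log3\rfloor$ variables.

A clause of $\Phi$ becomes a constraint on at most $2\beta q$ outcomes, which we write as at most $2^{2\beta q}$ clauses. Add $x_e=1$ to all of them to obtain $\Phi'$. If $\Phi$ is satisfiable, some choice of entries satisfies $\Phi'$ with $x_e=0$. Conversely, any outcome vector satisfying $\Phi'$ with $x_e=0$, attainable or not, decodes to a solution of $\Phi$.

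**Control actions.** Arrange all fluents except $w$ in a register, with $B\cup Y$ at the end. For $b\in\{0,1\}$, the action $\mathit{push}_b$ shifts the register toward the end and inserts $b$ at the front. The action $\mathit{test}_b$ makes $w$ true if the last fluent has value $b$. The action *clear* makes $w$ false.

To *run* a probe $(a,s,f)$, load $s$ with $n-1$ pushes, execute $a$, and repeat $\mathit{push}_0$ until the content of $f$ is last.

**The trace.** There are four parts.

1. With everything observed, execute each control action in each state that has $w$ false and at most $k+1$ true fluents. Reach these states by *clear* and pushes.
2. For each probe in $\Phi'$, execute *clear* and run the probe, observing $\neg w$ throughout.
3. For each clause, execute *clear* and observe $\neg w$. For each of its literals $x_\pi=b$, run $\pi$ and execute $\mathit{test}_b$. Hide $w$ until the end of this block, and then observe that it is true.
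4. Execute *clear* and run $e$. The query concerns the last fluent of the register.

After the table action of a probe $(a,s,f)$, hide the contents of $Y\cup\{f\}$ as they move along the register, until they drop out. Observe all other register values, which do not depend on the optional rules. The hidden contents occupy at most $d-1$ positions, stay within $B\cup Y$, and drop out before the next table action. Counting $w$, this is an $(h,d)$-trace. Its length is polynomial.

**Correctness.** Every choice of entries satisfying $\Phi'$ gives a consistent model, whose last fluent ends with value $x_e$. So the trace is realizable, and that fluent is not entailed if $\Phi$ is satisfiable.

Now let $R$ be any consistent model. We first show that, under $R$, a control action can change $w$ to true only if the intended action does so. Suppose that a rule of $R$ with condition $G$ and effect $w$ fires for a control action in a state $u$ with $w$ false. Let $u'$ agree with $u$ on the fluents of $G$ and on the last register fluent, and be false elsewhere. Part 1 executes the action in $u'$, where the rule also fires. The intended action therefore makes $w$ true in $u'$. So it is $\mathit{test}_b$, where $b$ is the last register value in both $u'$ and $u$.

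For $\pi=(a,s,f)$, start in $s$ with $w$ false and execute $a$ and the prescribed pushes under $R$. Define $x_\pi$ as the resulting last register value, or as 0 if this is impossible.

Suppose that $x$ falsifies a clause. We check that $w$ stays false in its block. Pushes cannot make it true. After each loading the whole register is observed, so the table action starts in the same state as in part 2 and leaves $w$ false. Each $\mathit{test}_b$ then meets the last register value $x_\pi\ne b$ and also leaves $w$ false. This contradicts the last observation of the block.

Thus $x$ satisfies $\Phi'$. If $\Phi$ is unsatisfiable, then $x_e=1$, and part 4 ends with the last fluent true. ■

## 5 The Resulting Exponents

SETH (Impagliazzo & Paturi 2001) states that for every $\delta>0$ there is a $q$ such that satisfiability of $q$-CNF formulas on $N$ variables cannot be decided in time $O(2^{(1-\delta)N})$.

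**Theorem 5.1** *Assume SETH, and fix $k\ge1$ and $0<\varepsilon<1$. On realizable traces, neither deciding entailment of a fluent nor finding a consistent model is possible within the following times.*

1. *$2^{(1-\varepsilon)(m-2)nC}\,\mathrm{poly}(n,t)$, for any fixed $m\ge3$, on $(n,1)$-traces that observe each fluent at least every second step.*
2. *$2^{(1-\varepsilon)(m-5)(\kappa-3)C}\,\mathrm{poly}(n,t)$, for any fixed $m\ge6$ and $2\le d\le h$, on $(h,d)$-traces.*

PROOF Given a $q$-CNF formula on $N$ variables, choose the least $n$ for which the relevant construction accommodates it.

In case 1, $N_1=(1-o(1))(m-2)nC$, so $(m-2)nC=(1+o(1))N$. Theorem 4.1 would decide satisfiability in time $2^{(1-\varepsilon+o(1))N}$.

In case 2, take $\beta\ge2/\varepsilon$. We have
$$h-d+1+(d-2)\log3=\kappa+1-2\log3>\kappa-3.$$
Theorem 4.3 thus accommodates at least $(1-\varepsilon/2-o(1))(m-5)(\kappa-3)C$ variables. Satisfiability would be decided in time $2^{(1-\varepsilon/2+o(1))N}$.

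In both cases the saving is independent of $q$, contradicting SETH.

For model finding, add to the last observation that the queried fluent is false. The trace is now realizable exactly when the formula is satisfiable. Run the supposed algorithm for its time bound, and check its output by simulation from the fully observed initial state. ■

The ratio of the lower exponent to that of Theorem 3.1 is $1-2/m$ in case 1. In case 2 it is $(1-5/m)(1-3/\kappa)$. Taking $d=2$ or $d=h$, with $m$ and $h$ large, shows that under SETH neither the 2 nor the 3 in $(2^{h-d}3^d)^{(1+o(1))mC}$ can be replaced by a smaller constant.

## 6 Conclusion

With one hidden fluent per step, the exponent in the bound for inference on the output of DAG-SLAF can be divided by $2^{k+1}$, provided $k\ge2$ or the trace has length $2^{o(n)}$. Under SETH, no algorithm saves more than a further fraction $2/m$ of the new exponent, whatever representation it uses.

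We have not determined the constant in every regime. Our reductions spend two or five actions on control, which matters when $m$ is small. They do not cover $d=1$ with $h$ much smaller than $n$. When $h=n$ and a constant fraction of the fluents is hidden at once, Theorems 3.1 and 5.1 leave a gap in the exponent, by a factor of at most $\log3$ as $m$ grows.

## References

Akutsu, T.; Tamura, T.; and Horimoto, K. 2009. Completing networks using observed data. In *Proc. ALT '09*.

Amir, E. 2005. Learning partially observable deterministic action models. In *Proc. IJCAI '05*.

Amir, E., and Chang, A. 2008. Learning partially observable deterministic action models. *JAIR* 33.

Balogh, J.; Dong, D.; Lidický, B.; Mani, N.; and Zhao, Y. 2023. Nearly all $k$-SAT functions are unate. In *Proc. STOC '23*.

Bollobás, B.; Brightwell, G.; and Leader, I. 2003. The number of 2-SAT functions. *Israel J. Math.* 133.

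Boros, E.; Ibaraki, T.; and Makino, K. 1996. Boolean analysis of incomplete examples. In *Proc. SWAT '96*.

Dong, D.; Mani, N.; and Zhao, Y. 2022. Enumerating $k$-SAT functions. In *Proc. SODA '22*.

Gold, E. M. 1978. Complexity of automaton identification from given data. *Information and Control* 37.

Impagliazzo, R., and Paturi, R. 2001. On the complexity of $k$-SAT. *JCSS* 62.

Kleitman, D. J., and Winston, K. J. 1982. On the number of graphs without 4-cycles. *Discrete Math.* 41.

Le, H. S.; Juba, B.; and Stern, R. 2024. Learning safe action models with partial observability. In *Proc. AAAI '24*, 20159–20167.

Lokshtanov, D.; Marx, D.; and Saurabh, S. 2011. Known algorithms on graphs of bounded treewidth are probably optimal. In *Proc. SODA '11*.

Mordoch, A.; Scala, E.; Stern, R.; and Juba, B. 2024. Safe learning of PDDL domains with conditional effects. arXiv:2403.15251.

Shahaf, D.; Chang, A.; and Amir, E. 2006. Learning partially observable action models: Efficient algorithms. In *Proc. AAAI '06*.

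Valiant, L. G. 1984. A theory of the learnable. *CACM* 27.
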